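\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand\sysp{\boldsymbol{P}}
\newcommand\sysc{\boldsymbol{C}}
\newcommand\sysi{\boldsymbol{I}}
\newcommand\sysh{\boldsymbol{H}}
\newcommand\sysf{\boldsymbol{F}}
\newcommand\sysm{\boldsymbol{M}}
\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\gof{\sysp\,\#\,\sysc}
\newcommand\goftau{\sysp\,\#\,(\tau\sysc)}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Nonlinear Small Angle Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the small angle theorem of
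Chen, Zhao and Khong. The theorem asserts that a negative feedback loop of two
causal stable systems is stable if their singular angles sum to less than $\pi$.
As in the original proof, the loop is assumed well-posed at every feedback gain
in $(0,1]$. Our proof consists of one chain of inequalities and one application
of the intermediate value theorem. It needs no triangle inequality for angles,
no division into acute and obtuse cases, and no small gain iteration. Under the
corresponding well-posedness assumptions, the argument also covers loops with
two external signals, and single-input loops with multipliers that are not
unitary. An example shows that well-posedness at gain one alone is insufficient.
\end{abstract}

\section{Introduction}

Let $p$ and $c$ be nonzero complex numbers with $|\angle p|+|\angle c|<\pi$.
There are two ways to see that $1+cp\neq0$. One may add angles, and find that
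$cp$ misses the negative real axis. One may instead add cosines: the hypothesis
says that
\[
 \cos\angle p+\cos\angle c>0,
\]
whereas $c=-1/p$ would make this sum vanish. For numbers there is little to
choose between the two. For signals, the first requires the triangle inequality
on a sphere, while the second requires only linearity of the inner product.

In 1966, alongside the small gain and passivity theorems \cite{Zames1}, Zames
asked for a nonlinear stability condition expressed by a loop phase shift of
less than $\pi$ \cite[Sec.~6.3]{Zames2}. Chen, Zhao and Khong \cite{CZK}
supplied one. They carried Wielandt's singular angle of a matrix
\cite{Wielandt} over to nonlinear systems and showed that
$\theta(\sysp)+\theta(\sysc)<\pi$ implies feedback stability. Their proof adds
angles. It imports the triangle inequality for angles from \cite{Krein,GR},
derives a bound for finite-energy trajectories, and then raises the feedback
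gain from $0$ to $1$ in small steps, following Megretski and Rantzer \cite{MR}.

Angle conditions have also been studied as part of the more general theory of
scaled graphs and scaled relative graphs \cite{CFS,CKFS,CKS,Eijnden,CKS2}. The
separation theorems of that theory are proved by interconnection rules for
graphs, or by sorting trajectories into small-gain, large-gain and small-phase
cases. When the hypotheses concern only finite-energy signals, as they do here,
a homotopy argument follows.

The purpose of this paper is to prove the small angle theorem by adding cosines.
Pairing the external signal with the output of $\sysp$ gives the finite-energy
bound in one line. We then consider a single real function of the feedback
gain, namely the reciprocal of the closed-loop gain. It is continuous, it starts
at $1$, and the bound forbids it to take small positive values. Hence it cannot
reach $0$. Both steps have antecedents, the closest being \cite[Sec.~7]{CZK} and
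\cite{CKS} for the first and \cite{MR} for the second. What we contribute is the
reduction of the whole proof to these two observations.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} contains
the theorem and its complete proof. Nothing after that is needed for the proof.
Section~\ref{sec:ext} gives two extensions and a comparison with earlier
arguments, Section~\ref{sec:example} shows by example why the well-posedness
assumption is there, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

We work in the setting of \cite{CZK}. Signals take values in $\mathbb{R}^n$ and
vanish for $t<0$. The square-integrable ones form the space $\lt$, with inner
product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}_2$. For $T\geq0$, the
truncation $u_T$ equals $u$ up to time $T$ and is zero afterwards. The space
$\lte$ consists of the signals all of whose truncations lie in $\lt$, and we
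write $\norm{u}_T\coloneqq\norm{u_T}_2$. A signal $u\in\lte$ belongs to $\lt$
exactly when $\sup_T\norm{u}_T<\infty$.

An operator $\sysp\colon\lte\to\lte$ is \emph{causal} if
$(\sysp u)_T=(\sysp u_T)_T$ for all $u$ and $T$. A \emph{system} is a nonzero
causal operator with $\sysp0=0$. It need not be linear, continuous or
time-invariant. It is \emph{stable} if it maps $\lt$ into $\lt$ and
$\norm{\sysp}\coloneqq\sup_{0\neq u\in\lt}\norm{\sysp u}_2/\norm{u}_2$ is
finite. In that case
\begin{equation}\label{eq:gain}
 \norm{\sysp u}_T=\norm{\sysp u_T}_T\leq\norm{\sysp}\,\norm{u}_T
 \qquad\forall u\in\lte,\ T\geq0.
\end{equation}
The \emph{singular angle} $\theta(\sysp)\in[0,\pi]$ of a stable system is given
by
\[
 \cos\theta(\sysp)\coloneqq
 \inf_{\substack{0\neq u\in\lt\\ \sysp u\neq0}}
 \frac{\ip{u}{\sysp u}}{\norm{u}_2\norm{\sysp u}_2}.
\]
We use it only through the inequality
\begin{equation}\label{eq:angle}
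 \ip{u}{\sysp u}\geq\cos\theta(\sysp)\,\norm{u}_2\norm{\sysp u}_2
 \qquad\forall u\in\lt,
\end{equation}
which is trivially true also when $u=0$ or $\sysp u=0$.

\section{The Nonlinear Small Angle Theorem}\label{sec:main}

This section states and proves the theorem. Given causal stable systems $\sysp$
and $\sysc$ and a gain $\tau\in[0,1]$, the feedback system $\goftau$ relates the
internal signal $u=(u_1,u_2)$ to the external signal $e=(e_1,e_2)$ by
\[
 e=\sysf_\tau u\coloneqq(u_1+\tau\sysc u_2,\ u_2-\sysp u_1).
\]
Setting $e_2=0$ gives the single-loop system $\goftau|_{e_2=0}$, whose equations
are
\[
 u_2=\sysp u_1,\qquad e_1=\sysh_\tau u_1,\qquad\text{where}\quad
 \sysh_\tau\coloneqq\sysi+\tau\sysc\sysp .
\]

\begin{defn}
The system $\goftau$ is \emph{well-posed} if $\sysf_\tau$ has a causal inverse
on $\lte$. The system $\goftau|_{e_2=0}$ is \emph{well-posed} if $\sysh_\tau$
has a causal inverse on $\lte$.
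\end{defn}

The first property implies the second, since the first component of
$\sysf_\tau^{-1}(e_1,0)$ then serves as $\sysh_\tau^{-1}e_1$.

\begin{defn}
Either well-posed system is \emph{stable} if, for some constant $c$, all its
trajectories in $\lte$ satisfy $\norm{u}_T\leq c\norm{e}_T$ for all $T\geq0$.
\end{defn}

In \cite[Sec.~4]{CZK}, well-posedness is a standing assumption on every feedback
system considered, and Step~2 of the proof there applies it to $\goftau$ for
each $\tau$. We write this assumption into the statement. It is not an added
restriction: Proposition~\ref{prop:example} shows that the theorem would be
false if well-posedness were assumed at $\tau=1$ only.

\begin{thm}[Small angle theorem \cite{CZK}]\label{thm:main}
Let $\sysp$ and $\sysc$ be causal stable systems such that $\goftau|_{e_2=0}$ is
well-posed for all $\tau\in(0,1]$. Then $\gof|_{e_2=0}$ is stable if
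\begin{equation}\label{eq:small}
 \theta(\sysp)+\theta(\sysc)<\pi .
\end{equation}
\end{thm}

\begin{proof}
Put $a=\cos\theta(\sysp)$, $b=\cos\theta(\sysc)$ and $\delta=(a+b)/2$. By
\eqref{eq:small}, $a>\cos(\pi-\theta(\sysc))=-b$, so $0<\delta\leq1$.

\smallskip
\emph{Step 1: $\norm{\sysh_\tau u}_2\geq\delta\norm{u}_2$ for all $u\in\lt$ and
$\tau\in[0,1]$.}

Let $y=\sysp u$, $z=\tau\sysc y$ and $e=u+z=\sysh_\tau u$. If $y=0$, then $e=u$
and the claim holds. Otherwise it follows from
\begin{equation}\label{eq:chain}
 \norm{e}_2\ \geq\ \frac{\ip{u}{y}+\ip{y}{z}}{\norm{y}_2}
 \ \geq\ a\norm{u}_2+b\norm{z}_2
 \ \geq\ 2\delta\norm{u}_2-\norm{e}_2 .
\end{equation}
The first inequality is Cauchy--Schwarz, the second is \eqref{eq:angle} for
$\sysp$ and $\sysc$, and the third holds because $|b|\leq1$ and
$\bigl|\norm{z}_2-\norm{u}_2\bigr|\leq\norm{e}_2$.

\smallskip
\emph{Step 2: $m(1)\geq\delta$, where}
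\[
 m(\tau)\coloneqq\inf\left\{\frac{\norm{\sysh_\tau u}_T}{\norm{u}_T}
 \ :\ u\in\lte,\ T\geq0,\ \norm{u}_T\neq0\right\}.
\]

By \eqref{eq:gain}, each ratio is Lipschitz in $\tau$ with constant
$\norm{\sysc}\norm{\sysp}$, and hence so is $m$. Also $m(0)=1\geq\delta$. If
$m(1)<\delta$, the intermediate value theorem therefore gives $\tau\in(0,1]$
with
\[
 0<m(\tau)<\delta .
\]
For any $u\in\lte$ and $T\geq0$, let $v\in\lte$ solve
$\sysh_\tau v=(\sysh_\tau u)_T$. Then $v_T=u_T$, because $\sysh_\tau^{-1}$ is
causal. Moreover $v\in\lt$, because
$m(\tau)\norm{v}_S\leq\norm{\sysh_\tau v}_S\leq\norm{\sysh_\tau u}_T$ for every
$S\geq0$. Step~1, applied to $v$, yields
\[
 \delta\norm{u}_T\leq\delta\norm{v}_2\leq\norm{\sysh_\tau v}_2
 =\norm{\sysh_\tau u}_T .
\]
Thus $m(\tau)\geq\delta$, a contradiction.

\smallskip
Consequently, every trajectory of $\gof|_{e_2=0}$ satisfies
$\norm{u_1}_T\leq\norm{e_1}_T/\delta$ and, by \eqref{eq:gain},
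$\norm{u_2}_T\leq\norm{\sysp}\norm{e_1}_T/\delta$ for all $T\geq0$.
\end{proof}

\section{Extensions and Further Discussions}\label{sec:ext}

Step~2 does not mention angles. For a constant $\delta>0$, it derives
$m(1)\geq\delta$ from three facts about the family $\sysh_\tau$:
\begin{enumerate}
 \item[(i)] $\norm{\sysh_\tau u}_2\geq\delta\norm{u}_2$ for all $u\in\lt$ and
 $\tau\in[0,1]$;
 \item[(ii)] $m$ is continuous and $m(0)\geq\delta$;
 \item[(iii)] $\sysh_\tau$ has a causal inverse on $\lte$ for all
 $\tau\in(0,1]$.
\end{enumerate}
We use this to obtain two extensions, and then compare the proof with earlier
ones.

\subsection{Two External Signals}

The nonlinear theorem in \cite{CZK} sets one external signal to zero, and covers
both signals when $\sysc$ is linear. Adding cosines removes this restriction.

\begin{thm}\label{thm:two}
Let $\sysp$ and $\sysc$ be causal stable systems such that $\goftau$ is
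well-posed for all $\tau\in(0,1]$. If \eqref{eq:small} holds, then $\gof$ is
stable.
\end{thm}

\begin{proof}
Keep $a$, $b$ and $\delta$ as above, and put
$\gamma=\max\{\norm{\sysp},\norm{\sysc}\}$. We check (i)--(iii) for the family
$\sysf_\tau$ and the constant $\delta'=\delta/(4+3\gamma)$.

For $u_1,u_2\in\lt$, let $y_1=\sysp u_1$, $y_2=\tau\sysc u_2$, $e=\sysf_\tau u$
and $\epsilon=\norm{e}_2$. Since $u_1=e_1-y_2$ and $u_2=e_2+y_1$,
\begin{equation}\label{eq:close}
 \bigl|\norm{u_1}_2-\norm{y_2}_2\bigr|\leq\epsilon,\qquad
 \bigl|\norm{u_2}_2-\norm{y_1}_2\bigr|\leq\epsilon .
\end{equation}
The chain \eqref{eq:chain} becomes
\begin{align*}
 \epsilon(\norm{y_1}_2+\norm{y_2}_2)
 &\geq\ip{e_1}{y_1}+\ip{e_2}{y_2}=\ip{u_1}{y_1}+\ip{u_2}{y_2}\\
 &\geq a\norm{u_1}_2\norm{y_1}_2+b\norm{u_2}_2\norm{y_2}_2\\
 &\geq2\delta\norm{y_1}_2\norm{y_2}_2-\epsilon(\norm{y_1}_2+\norm{y_2}_2).
\end{align*}
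Hence the smaller of $\norm{y_1}_2$ and $\norm{y_2}_2$ is at most
$2\epsilon/\delta$. Suppose it is $\norm{y_1}_2$; otherwise exchange the
indices. Then \eqref{eq:close} gives $\norm{u_2}_2\leq3\epsilon/\delta$, and in
turn
$\norm{u_1}_2\leq\epsilon+\gamma\norm{u_2}_2\leq(1+3\gamma)\epsilon/\delta$.
Adding these bounds proves (i).

The function $m$ formed from $\sysf_\tau$ is Lipschitz with constant
$\norm{\sysc}$. For $u\in\lte$ we have $u=\sysf_0u+(0,\sysp u_1)$, and $u_1$ is
the first component of $\sysf_0u$. Thus $m(0)\geq1/(1+\gamma)\geq\delta'$, which
proves (ii). Fact (iii) is assumed. Step~2 now gives
$\norm{u}_T\leq\norm{e}_T/\delta'$ along every trajectory of $\gof$.
\end{proof}

The extension of general scaled relative graph separation to two external
signals is described as open in \cite{CKS2}. Theorem~\ref{thm:two} concerns only
the non-incremental angle condition \eqref{eq:small} and does not settle that
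question.

\subsection{The Generalized Singular Angle}

Let $\sysm_1$ and $\sysm_2$ be multipliers, that is, bounded linear operators on
$\lt(-\infty,\infty)$ with bounded inverses. The generalized singular angle
$\theta_{\sysm_1,\sysm_2}(\sysp)$ of \cite[Sec.~8.1]{CZK} is defined like
$\theta(\sysp)$, with the pair $(\sysm_1u,\sysm_2\sysp u)$ in place of
$(u,\sysp u)$. The following statement is proved there for unitary $\sysm_1$.

\begin{cor}
Let $\sysp$ and $\sysc$ be causal stable systems such that $\goftau|_{e_2=0}$ is
well-posed for all $\tau\in(0,1]$. Then $\gof|_{e_2=0}$ is stable if
$\theta_{\sysm_1,\sysm_2}(\sysp)+\theta_{\sysm_2,\sysm_1}(\sysc)<\pi$ for some
multipliers $\sysm_1$ and $\sysm_2$.
\end{cor}

\begin{proof}
Let $a$ and $b$ be the cosines of the two generalized angles, and let
$\delta=(a+b)/2\in(0,1]$. In Step~1, replace $u,z,e$ by their images under
$\sysm_1$, and $y$ by $\sysm_2y$. This gives
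$\norm{\sysm_1e}_2\geq\delta\norm{\sysm_1u}_2$. So (i) holds with the constant
$\delta/(\norm{\sysm_1}\norm{\sysm_1^{-1}})\leq1$, while (ii) and (iii) hold as
before.
\end{proof}

\subsection{A Comparison with Existing Proofs}

Table~\ref{tab:compare} lists what has been removed from the original proof. The
proof of Theorem~\ref{thm:main} also uses no separation theorem, graph
interconnection rule or gap metric estimate.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.37\textwidth}p{0.31\textwidth}}
\toprule
 & Proof in \cite[Sec.~4]{CZK} & Proof in Section~\ref{sec:main}\\
\midrule
Imported lemma & Triangle inequality for angles & None\\[2pt]
Zero signals & Three separate cases & The case $y=0$\\[2pt]
Bound on $\lt$ & Acute and obtuse cases, completion of a square
 & The chain \eqref{eq:chain}\\[2pt]
Passage to $\lte$ & Perturbation estimate, choice of a step size, induction
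 & Contradiction at one intermediate gain\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

Pairing the external signal with the output is the classical device behind the
passivity theorem \cite{Zames1}. The middle inequality of \eqref{eq:chain},
followed by the triangle inequality for norms, appears in \cite[Sec.~7]{CZK}.
There it bounds the angle of a closed loop that is already assumed stable. A
comparison of cosines also handles the small-phase case in the proof of
\cite[Th.~1]{CKS}. Step~1 observes that such a computation is by itself enough
for the finite-energy bound, whatever the signs of $a$ and $b$.

Step~2 is still a continuation argument. Scaling the feedback by $\tau$ is taken
from \cite{MR} and parallels the method of continuity for linear operators
\cite[Th.~5.2]{GT}. Truncating the external signal and solving the loop again is
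standard and is also done in \cite{CZK}. The reciprocal of a closed-loop gain is
a familiar robustness margin \cite{GS}. The saving comes from writing this
margin as an infimum of uniformly Lipschitz functions. It is then finite and
continuous for stable and unstable loops alike, so there is no need to propagate
stability from one gain to the next.

The constant $1/\delta$ is in general larger than the one in the finite-energy
estimate of \cite{CZK}. This does not affect the theorem, which specifies no
constant. Moreover, Step~2 transfers any $\delta\in(0,1]$ satisfying (i) to
$\lte$ without loss.

\section{An Example on Well-Posedness}\label{sec:example}

Later separation theorems state explicitly that the loop is well-posed for all
$\tau\in(0,1]$; see \cite[Th.~1]{Eijnden} and \cite[Th.~1]{CKS2}. Freeman
\cite{Freeman} studies how assumptions of this kind can be relaxed. The next
example shows that, for the small angle theorem, the assumption at intermediate
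gains cannot simply be deleted. It uses a discontinuous system, which the
setting of \cite{CZK} permits.

\begin{prop}\label{prop:example}
There are scalar causal stable systems $\sysp$ and $\sysc$ with
$\theta(\sysp)+\theta(\sysc)\leq2\pi/3$ such that $\gof$ is well-posed but
$\gof|_{e_2=0}$ is not stable.
\end{prop}

\begin{proof}
For $x\in\mathbb{R}$, let $f_q(x)=(-1)^{\lfloor x/q\rfloor}q$ if $q>0$, and let
$f_0(x)=0$. This is a Borel function of $(q,x)$. Take $\sysp=\sysi$, so that
$\theta(\sysp)=0$, and define
\[
 (\sysc u)(t)=f_{2|u(t-1)|}\bigl(u(t)\bigr).
\]
Then $\sysc$ is causal and $|(\sysc u)(t)|=2|u(t-1)|$, so
$\norm{\sysc u}_2=2\norm{u}_2$ on $\lt$. If $|x|<q$, then $xf_q(x)\geq0$. If
$|x|\geq q$, then $xf_q(x)\geq-|x|q\geq-x^2$. Hence
\[
 \ip{u}{\sysc u}\geq-\norm{u}_2^2=-\tfrac12\norm{u}_2\norm{\sysc u}_2
 \qquad\forall u\in\lt,
\]
and $\theta(\sysc)\leq2\pi/3$.

The map $h_q(x)=x+f_q(x)$ is its own inverse. Indeed, $h_0$ is the identity, and
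for $q>0$ the map $h_q$ exchanges $[2kq,(2k+1)q)$ and $[(2k+1)q,(2k+2)q)$ by
translation, for every integer $k$. The equation $\sysf_1u=e$ is therefore
equivalent to
\[
 u_2(t)=h_{2|u_2(t-1)|}\bigl(e_1(t)+e_2(t)\bigr),\qquad u_1=u_2-e_2 .
\]
This determines $u$ uniquely and causally, one unit interval at a time. Since
$|u_2(t)|\leq|e_1(t)+e_2(t)|+2|u_2(t-1)|$, the solution lies in $\lte$. So
$\gof$ is well-posed.

Finally, let $e_2=0$ and let $e_1$ be the indicator function of $[0,1)$. As
$h_0(1)=1$ and $h_q(0)=q$, we obtain $u_1=u_2=2^k$ on $[k,k+1)$ for every
integer $k\geq0$. Thus $\norm{e}_T\leq1$ for all $T$, while $\norm{u}_T$ is
unbounded.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For causal stable systems whose loop is well-posed at every gain in $(0,1]$, the
small angle theorem follows from the Cauchy--Schwarz inequality, the triangle
inequality for norms and the intermediate value theorem. The angle condition
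enters only as the positivity of $\cos\theta(\sysp)+\cos\theta(\sysc)$. The same
argument allows a second external signal or non-unitary multipliers, and the
well-posedness assumption cannot be confined to gain one.

\end{document}
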